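# Sharp Threshold of Nonlinear Feature Learning on Sparse XOR-CSBM

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network often has to learn its features from a single graph, and it is not known how much the edges help when the features are nonlinear. We answer this question for the XOR Contextual Stochastic Block Model (XOR-CSBM) with bounded average degree, $N$ nodes, dimension $d\propto N$, signal strength $\theta$ and partially revealed labels. Let $q$ be the label overlap attainable without features. A two-phase gradient method learns the features once $(N/d)\,\theta^4(1+q)>4$. For $\theta^2\le 2/3$, no estimator learns them otherwise, and the trained network reaches the Bayes-optimal accuracy. For every $\theta$, we give a variational formula for that accuracy and a low-degree lower bound at the same threshold. For large $\theta$, the graph can create a phase in which learning is possible but low-degree methods fail.

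## 1. Introduction

A Graph Neural Network (GNN) learns a representation of the node features and aggregates it along edges. The benefit of aggregating a given representation is well studied ([3], [4]). Much less is known about whether the edges help to find the representation. Inagaki, Braun and Imaizumi [16] computed the population dynamics of a two-layer Graph Convolutional Network (GCN) on XOR-CSBM. At the population level the graph only rescales the step size, so their analysis cannot tell whether the graph saves data. They also leave open the accuracy below the perfect recovery threshold.

We address both questions on one sparse, partially labeled graph with $N/d\to\gamma$. Feature learning has a phase transition at

$$\gamma_c=\frac{4}{\theta^4(1+q)},$$

where $q\in(0,1)$ is the overlap of belief propagation (BP) run on the edges and revealed labels alone. An informative graph therefore always lowers the number of nodes needed, but never by more than a factor of two.

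There are three contributions. We give a training method that succeeds above $\gamma_c$, and derive a difference equation for its dynamics on the finite sample. We determine the best possible accuracy, and prove that for $\theta^2\le2/3$ the method is optimal in both threshold and accuracy, for all edge probabilities and label fractions. Finally, we show that $\gamma_c$ is the low-degree threshold for every $\theta$, and that optimality can fail for large $\theta$.

### 1.1. Related Work

**XOR and XOR-CSBM.** [4] studied XOR-CSBM with known feature directions. [12] analyzed SGD on XOR without a graph, up to polylogarithmic factors in the sample size. To our knowledge, neither a sharp feature learning threshold nor the optimal accuracy was known for XOR-CSBM with unknown directions.

**Linear CSBM.** For linearly separated features, the unsupervised detection threshold is known ([8], [19], [13]). It concerns the stability of a state that carries no information, and it disappears when a fraction of the labels is revealed [9]. Our threshold survives revealed labels and depends on a nontrivial BP fixed point. Optimal errors are known without a graph [18] and for diverging degrees [21]. For bounded degrees, [9] conjectured the optimality of approximate message passing combined with BP (AMP-BP). Our second training phase is an XOR version of that algorithm. The first uses the spectral preprocessing of [20] and [22].

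**Inference on trees and free energies.** We use the uniqueness of the BP fixed point [25] and the reduction from graphs to trees of [23] and [1]. Our variational formula follows the Hamilton–Jacobi and adaptive interpolation methods ([7], [5]). These tools do not decide whether the transition is continuous. The main new ingredient is an inequality that does (Proposition 8). It is inspired by the stringy tree lemma ([10], [25]) and by channel comparison near criticality [14]. Hard phases caused by sparsity were predicted for other models in [24].

### 1.2. Notation

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. The standard basis of $\mathbb R^2$ is $e_1,e_{-1}$. A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. Unspecified limits are as $N\to\infty$, in probability for random quantities.

## 2. Setup

### 2.1. Sparse XOR-CSBM

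Fix $a,b,\theta,\gamma>0$ and $\rho\in(0,1)$, and let $N/d\to\gamma$. Put $D=(a+b)/2$ and $\lambda=(a-b)/(a+b)$.

**Definition 1** *(Sparse XOR-CSBM) Let $V=[\mu_1,\mu_{-1}]\in\mathbb R^{d\times2}$ be a uniformly random orthonormal pair. The rows $u_i$ of $U\in\mathbb R^{N\times 2}$ are independent and uniform on $\{\pm e_1,\pm e_{-1}\}$, and $y_i=k$ when $u_i=\pm e_k$. The features are*

$$X=\theta UV^\top+Z,\qquad Z\text{ Gaussian}.$$

*Nodes $i,j$ are joined independently with probability $a/N$ if $y_i=y_j$, and $b/N$ otherwise. Each label is revealed independently with probability $\rho$. We write $\mathcal O$ for the graph together with the revealed labels.*

The results are expressed through a model on a tree.

**Definition 2** *(Tree model of strength $r$) Take a Galton–Watson tree with root $o$ and Poisson$(D)$ offspring. The root label is uniform, and each child keeps its parent's label with probability $(1+\lambda)/2$. Each node $v$ has $u_v=\pm e_{y_v}$ with a uniform sign. It reveals $y_v$ with probability $\rho$ and shows $h_v=\sqrt r\,u_v+z_v$ with $z_v$ Gaussian. Let $\hat y_o,\hat u_o$ be the posterior means given the tree and all observations. Define*

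$$M(r)=\mathbb E\|\hat u_o\|^2,\qquad \mathrm{Acc}(r)=\tfrac12\big(1+\mathbb E|\hat y_o|\big),\qquad q=\mathbb E\,\hat y_o^2\ \text{ at } r=0 .$$

Note that $q=\rho$ if $a=b$, and $q>\rho$ otherwise.

### 2.2. Two-Layer GNN

The first layer has two neurons, $W=[w_1,w_{-1}]$. The second layer aggregates their outputs by $\ell$ rounds of BP.

**Definition 3** *(Aggregation layer) Given $H\in\mathbb R^{N\times2}$, treat the ball of radius $\ell$ around node $i$, with its revealed labels and its rows of $H$, as data from the tree model of strength $r$. If the ball is not a tree or has a degree above $\ell$, replace it by the single node $i$. Let $\mathrm{Agg}_r(H)_i$ be the resulting posterior mean of $u_i$, and $p_{ik}$ the posterior probability of $y_i=k$.*

We write $M_\ell,\mathrm{Acc}_\ell,q_\ell$ for the quantities of Definition 2 computed with this truncated posterior.

### 2.3. Problem Settings

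An estimator maps $(\mathcal O,X)$ to unit vectors $\hat w_{\pm1}$ and labels $\hat y_i$. Its *alignment* is $\frac12\sum_k\mathbb E\langle\hat w_k,\mu_k\rangle^2$ and its *accuracy* is $\frac1N\sum_i\mathbb P(\hat y_i=y_i)$. Let $\mathrm{Al}^*_N$ and $\mathrm{Acc}^*_N$ be their suprema over all estimators, with no limit on computation.

We train the network as follows, with the model parameters known.

**Algorithm 1**

1. **Splitting.** Mix $X$ with four fresh Gaussian matrices by a $5\times5$ orthogonal matrix. This gives five feature matrices with the same $U,V$ and independent noise: $X_0$ of strength $\theta_0=\theta\sqrt{1-4\epsilon}$, and $X_{k,1},X_{k,2}$ ($k=\pm1$) of strength $\theta\sqrt\epsilon$.
2. **Phase I.** Compute $p_{ik}$ at $r=0$. From Gaussian $W$, run $t_1$ steps of gradient descent with step size $\eta$ on
$$L(W)=-\frac1N\sum_{i,k}\tau_{ik}\,(X_0W)_{ik}^2,\qquad \tau_{ik}=\frac{\theta_0^2p_{ik}}{1+\theta_0^2p_{ik}} .$$
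3. **Refreshing.** Let $W^0$ have the normalized columns $X_{k,2}^\top X_{k,1}w_k$, and put $H^0=X_0W^0$. Let $r_0$ be the constant given in Appendix C.2.
4. **Phase II.** For $0\le t<t_2$, put $\hat U^t=\mathrm{Agg}_{r_t}(H^t)$ and $m_t=M_\ell(r_t)$, and update
$$W^{t+1}=\nu_t\Big(\frac1NX_0^\top\hat U^t-J_tW^t\Big),\qquad H^{t+1}=X_0W^{t+1}-\frac{\nu_t}{\gamma}\hat U^t,$$
$$r_{t+1}=\frac{\gamma\theta_0^4m_t}{2+\gamma\theta_0^2m_t},\tag{1}$$
where $J_t=\sqrt{r_t}(1-m_t)/2$ and $\nu_t^{-2}=\theta_0^2m_t^2/4+m_t/(2\gamma)$.
5. **Output** the normalized neurons and $\hat y_i=\arg\max_kp_{ik}$, computed from $H^{t_2}$ at strength $r_{t_2}$.

Phase I minimizes a correlation loss with quadratic activation. Phase II takes gradient steps on the correlation with the network's own predictions, with weight decay and a memory term. This network differs from the ReLU GCN of [16]. Our information-theoretic bounds apply to both.

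## 3. Threshold and Dynamics of Feature Learning

In this section, we state the main theorem and then the results that hold for every $\theta$. Define

$$\Phi(r)=\frac{\gamma\theta^4M(r)}{2+\gamma\theta^2M(r)},\qquad \Psi(r)=\frac12\int_0^rM(s)\,ds+\frac1\gamma\Big(\frac r{\theta^2}+\log\Big(1-\frac r{\theta^2}\Big)\Big).$$

On $[0,\theta^2)$, $\Psi'(r)$ has the sign of $\Phi(r)-r$.

### 3.1. The Sharp Threshold

**Theorem 4** *Let $\theta^2\le2/3$, and let $a,b>0$ and $\rho\in(0,1)$ be arbitrary.*

*(i) If $\gamma\le\gamma_c$, then $\mathrm{Al}^*_N\to0$ and $\mathrm{Acc}^*_N\to\mathrm{Acc}(0)$. No estimator gains anything from the features.*

*(ii) If $\gamma>\gamma_c$, then $\Phi$ has exactly one positive fixed point $r_*$, and*

$$\mathrm{Al}^*_N\to r_*/\theta^2,\qquad \mathrm{Acc}^*_N\to\mathrm{Acc}(r_*).$$

*For every $\delta>0$, Algorithm 1 attains both limits within $\delta$ in $O(\log d)$ steps.*

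### 3.2. Learning Dynamics and Optimal Accuracy

**Theorem 5** *Let $\theta>0$ and $\gamma>\gamma_c$, and let $r_{\rm alg}$ be the smallest positive fixed point of $\Phi$. For all $\delta,\eta>0$ there are $\ell$, $\epsilon$, $t_1=O(\log d)$ and $t_2=O(1)$ such that the following hold.*

*(i) After Phase I, $\langle w_k,\mu_k\rangle^2/\|w_k\|^2$ tends to a positive constant and $\langle w_k,\mu_{-k}\rangle/\|w_k\|\to0$.*

*(ii) In Phase II, $\|w_k^t\|\to1$ and $\theta_0^2\langle w_k^t,\mu_k\rangle^2\to r_t$, where $r_t$ solves (1).*

*(iii) The limiting alignment is at least $r_{\rm alg}/\theta^2-\delta$, and the limiting accuracy is at least $\mathrm{Acc}(r_{\rm alg})-\delta$.*

As in [16], the first phase separates the two signal directions and the second reduces the orthogonal component. On a finite sample a fraction of that component remains.

**Theorem 6** *Let $\theta>0$.*

*(i) If $\max\Psi>0$, then $\liminf\mathrm{Al}_N^*>0$.*

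*(ii) If $\Psi$ has a unique maximizer $r_*$ on $[0,\theta^2)$, then $\mathrm{Acc}_N^*\to\mathrm{Acc}(r_*)$ and $\limsup\mathrm{Al}_N^*\le r_*/\theta^2$. The maximizer is unique for all but countably many $\gamma$.*

These theorems quantify the advantage of a GNN over a multilayer perceptron. Ignoring the graph amounts to $a=b$, where $M(r)\le(1+\rho)r/2$ by (4) below. So for every $\theta$, in the window

$$\frac4{\theta^4(1+q)}<\gamma\le\frac4{\theta^4(1+\rho)},$$

Algorithm 1 learns the features, while every method that ignores the graph performs at chance on the unlabeled nodes. Conversely, (4) gives $M(r)\le r$ for all $a,b$, so no choice of $a,b$ permits learning when $\gamma\le2/\theta^4$.

### 3.3. A Hard Phase Created by the Graph

Let $\mathbb Q$ be the law under which $X$ is Gaussian and independent of $\mathcal O$.

**Theorem 7** *(i) Let $\theta>0$ and $\gamma<\gamma_c$. There are $c,C>0$ such that $|\mathbb Ef|\le C(\mathbb E_{\mathbb Q}f^2)^{1/2}$ for all large $N$ and every polynomial $f$ in $X$ of degree at most $cN$. Its coefficients may be arbitrary functions of $\mathcal O$.*

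*(ii) There are $a,b,\delta>0$ such that, for all large $\theta$ and all small $\rho$, the ratio $\gamma=4/((1+\delta)\theta^4)$ is below $\gamma_c$ and yet $\liminf\mathrm{Al}^*_N>0$.*

Part (i) says that low-degree polynomials cannot separate the features from noise. This is evidence of computational hardness, not a proof of it. Part (ii) shows that Theorem 4 needs some bound on $\theta$. The gap comes from combining the two sources: BP is optimal for the graph alone (Lemma 9), and for $a=b$ the threshold is $\gamma_c$ at every $\theta$.

## 4. Conclusion

We located the threshold of nonlinear feature learning on sparse XOR-CSBM and determined the optimal accuracy. The graph enters the threshold only through its BP overlap, and two-phase training is optimal when $\theta^2\le2/3$. We do not claim that $2/3$ is the best constant. The exact threshold of the ReLU GCN remains open.

## Appendix A. Derivation of the Sharp Threshold

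In this section, we derive Theorem 4 and collect facts about the tree. Auxiliary letters are local to each appendix.

### A.1. Key Insight and Proof of Theorem 4

The label is a product of two hidden signs, so a feature of strength $r$ carries information of order $r^2$ about it. Near the Kesten–Stigum point $D\lambda^2=1$, the graph amplifies this to order $r$. The resulting feedback has the same order as the saturation of $\Phi$, so the constants decide whether the transition is continuous. The next proposition bounds the feedback uniformly.

**Proposition 8** *For all $a,b>0$ and $\rho\in(0,1)$, the function $r\mapsto(2/3-r)^{11/12}M(r)/r$ is nonincreasing on $(0,2/3)$.*

**Proof** [of Theorem 4] The sign of $\Phi(r)-r$ is that of

$$\frac{\gamma\theta^2}{2}\cdot\frac{(\theta^2-r)M(r)}{r}-1 .$$

For $\theta^2\le2/3$, the function $(\theta^2-r)(2/3-r)^{-11/12}$ is strictly decreasing on $(0,\theta^2)$. By Proposition 8, so is the display. It tends to $-1$ at $\theta^2$, and to $\gamma/\gamma_c-1$ at $0$ by (5) below.

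Hence $\Psi$ has a unique maximizer. It is $0$ if $\gamma\le\gamma_c$, and the only positive fixed point of $\Phi$ otherwise. Theorems 5 and 6 give the claims. ■

### A.2. From the Graph to the Tree

We use boundary irrelevance [25, Theorem 1 and Section IV-B]. Suppose every node of a Galton–Watson tree with binary symmetric broadcast is observed through the same nontrivial symmetric channel. Then revealing the labels at depth $\ell$ changes the root posterior by $o(1)$ in $L^2$ as $\ell\to\infty$.

**Lemma 9** *Let each node reveal its label with probability $\rho>0$. Let it also show any of the following, with independent noise: $\sqrt r\,u_i+z_i$; $\sqrt h\,y_i+\tilde z_i$; with probability $\pi$, a copy of $y_i$ with correlation $t$.*

*On the tree, the posterior of $u_o$ given depth $\ell$ converges in $L^2$ to the full posterior, whether or not the labels at depth $\ell$ are added. The convergence is locally uniform in $(\rho,r,h,\pi)$, and the limit law is continuous in these parameters. On the graph, the posterior of $u_1$ converges to the same law. All of this remains true if some observations of the root are omitted.*

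**Proof** All the channels are symmetric in the label. Boundary irrelevance for the subtrees of the children gives the first claim. The squared $L^2$ distance between the two depth-$\ell$ posteriors is continuous in the parameters and decreases to zero. Dini's theorem gives uniformity, and hence continuity.

On the graph, balls converge in law to the tree [23]. Reveal all labels at distance at least $\ell$ from node 1. The law of the remaining labels is the tree posterior times a factor from the non-edges. After normalization this factor is $1+o_P(1)$, because $\sum_iy_i=o_P(N)$. The true posterior uses less information than this one and more than the ball alone, so it is squeezed between them in $L^2$. ■

The fallback in Definition 3 has probability at most $(\ell+1)\max(1,D)^\ell\,\mathbb P(\mathrm{Poisson}(D)\ge\ell)\to0$. Thus $M_\ell,\mathrm{Acc}_\ell,q_\ell$ converge to $M,\mathrm{Acc},q$, locally uniformly in $r$.

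### A.3. Messages

A *message* is a random variable $\xi\in[0,1]$. It stands for a channel that outputs $\xi$ together with a copy of a uniform sign with correlation $\xi$. Every symmetric channel has this form, with $\xi$ the absolute posterior mean. Distinct messages in a formula are independent.

Channels in series give the product $\xi\zeta$. Two observations of the same sign give

$$\xi\star\zeta=\frac{|\xi\pm\zeta|}{1\pm\xi\zeta}\quad\text{with probability }\frac{1\pm\xi\zeta}2 .$$

The operation $\star$ is commutative and associative in law. For constants $t<1$ and $z$,

$$\mathbb E(t\star z)^2=t^2+(1-t^2)^2\phi_t(z)\le t^2+z^2,\qquad \phi_t(z):=\frac{z^2}{1-t^2z^2}.\tag{2}$$

After an orthogonal change of coordinates, $u=(s_1,s_2)/\sqrt2$ with independent signs, and $y=s_1s_2$. Put $x=r/2$. Each sign is seen through the message $\alpha=|\tanh(x+\sqrt x\,z)|$ with $z\sim\mathcal N(0,1)$. Let $\omega=\mathbb E\alpha^2$. Then $x/(1+x)\le\omega\le x$, by the linear estimator and by $\partial_x\omega=\mathbb E(1-\alpha^2)^2\le1$.

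A node's feature gives the message $B=\alpha_1\alpha_2$ about its label. Let $R\sim\mathrm{Ber}(\rho)$ and $n\sim\mathrm{Poisson}(D)$. With the labels at depth $j$ revealed, the message $C_j$ about $y_o$ from everything except $h_o$ satisfies

$$C_0=1,\qquad C_{j+1}=R\star\xi_j^{(1)}\star\dots\star\xi_j^{(n)},\qquad \xi_j=|\lambda|\,(C_j\star B).\tag{3}$$

Since $s_1=s_2y$, Lemma 9 gives $M(r)=\lim_j\mathbb E(\alpha_1\star\alpha_2C_j)^2$. Also $\mathbb EC_j^2$ decreases to a continuous function $c(r)$ with $c(0)=q$. By (2) and Jensen's inequality,

$$\omega\big(1+(1-x)^2c(r)\big)\le M(r)\le\omega\big(1+c(r)\big).\tag{4}$$

The same bounds hold at finite depth, and the lower bound holds for $M_\ell$ with $q_\ell$ in place of $c(r)$. In particular,

$$\lim_{r\downarrow0}M(r)/r=(1+q)/2.\tag{5}$$

## Appendix B. Feedback Through the Graph

### B.1. Proof of Proposition 8

Let $\mathcal C$ be the cone of functions on $[0,1]$ of the form

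$$f=\text{const}+\int_{[0,1)}(1-t^2)^2\phi_t\,w(dt),$$

with $w$ a finite positive measure. It contains $z^2$ and is closed under $f\mapsto\mathbb Ef(\xi\,\cdot)$. By (2) and associativity, it is also closed under $f\mapsto f_\xi:=\mathbb Ef(\xi\star\cdot)$. Neither operation increases the mass of $w$. Define

$$\kappa(f)=\tfrac12f''(0),\qquad \mathcal Af(z)=\tfrac27\big(f(z)-f(0)\big)+\tfrac5{14}\,zf'(z).$$

The operator $\mathcal A$ mixes two ways of degrading a channel, erasure and sign noise. It fixes $z^2$ and commutes with dilations. Since $\mathcal A\phi_t=\frac27\phi_t+\frac57z^2/(1-t^2z^2)^2$, every $f\in\mathcal C$ satisfies

$$0\le f(z)-f(0)\le\mathcal Af(z)\le\kappa(f)\,\frac{z^2}{(1-z^2)^2}.\tag{6}$$

We use the following lemma.

**Lemma 10** *For $f\in\mathcal C$ and messages $\xi,\zeta$, we have $\kappa(f_\xi)\ge(1-\mathbb E\xi^2)^2\kappa(f)$ and*

$$\mathbb E\mathcal Af(\xi\star\zeta)\ \ge\ \mathbb E\mathcal Af_\zeta(\xi)+\mathbb E\mathcal Af_\xi(\zeta)+\frac27\,\mathbb E\zeta^2\,\frac{\mathbb E\xi^2}{1+4\mathbb E\xi^2}\,\kappa(f_\xi).$$

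Let $\zeta_1,\dots,\zeta_n$ be i.i.d., $\Sigma_i=\zeta_1\star\dots\star\zeta_i$ and $c_i=\mathbb E\Sigma_i^2$. Apply the lemma to $(\Sigma_i,\zeta_{i+1})$ and the function $f_{\zeta_{i+2}\star\dots\star\zeta_n}$, for $i=n-1,\dots,1$. This gives

$$\mathbb E\mathcal Af(\Sigma_n)\ge n\,\mathbb E\mathcal Af_{\Sigma_{n-1}}(\zeta_n)+\frac27\,c_1\,\kappa(f_{\Sigma_{n-1}})\sum_{i=1}^{n-1}\frac{c_i}{1+4c_i}.\tag{7}$$

By (6), it follows that

$$\mathbb E\mathcal Af(\Sigma_n)\ge n\big(\mathbb Ef(\Sigma_n)-\mathbb Ef(\Sigma_{n-1})\big).\tag{8}$$

**Step 1: rates.** Fix $x\in(0,1/3)$. A message $\xi$ depending on $x$ has *rate* $\varepsilon$ if

$$x\,\partial_x\mathbb Ef(\xi)\le\varepsilon\,\mathbb E\mathcal Af(\xi)\qquad\text{for all }f\in\mathcal C .$$

Our messages are built from copies of $\alpha$ whose number has finite mean. Each copy enters through a function in $\mathcal C$ with bounded derivative. So the derivative in $x$ exists, is continuous, and is the sum of the contributions of the copies.

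A common rate is preserved by mixtures with fixed weights, and by $\star$ because of Lemma 10. Rates add under products. The message $\alpha$ at $x$ is the $\star$ of $n$ copies of $\alpha$ at $x/n$, so (8) with $n\to\infty$ shows that $\alpha$ has rate 1. Hence $B$ has rate 2.

**Step 2: the gain at a node.** Suppose $\xi_j$ has rate $\varepsilon$. Put $C=C_{j+1}$ and $c=\mathbb EC^2$. We claim

$$x\,\partial_x\mathbb Ef(C)\le\varepsilon\big(\mathbb E\mathcal Af(C)-\delta(c)^2\kappa(f_C)\big),\qquad\delta(c)^2:=\frac{c^2}{7(1+8c/3)}.\tag{9}$$

Write $C=\Sigma_n$, where $\zeta_i$ is given by (3) with $D/n$ and $1-(1-\rho)^{1/n}$ in place of $D$ and $\rho$. Each $\zeta_i$ has rate $\varepsilon$. So the left side of (9) is at most $\varepsilon$ times the first term on the right of (7).

By (8) with $f=z^2$, the ratio $c_i/i$ is nonincreasing, so $c_i\ge ci/n$. Also $\Sigma_{n-1}\to C$ in total variation, so $\kappa(f_{\Sigma_{n-1}})\to\kappa(f_C)$. As $n\to\infty$, the last term of (7) is therefore at least

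$$\frac27c^2\kappa(f_C)\int_0^1\frac{s\,ds}{1+4cs}\ \ge\ \delta(c)^2\kappa(f_C),$$

by Jensen's inequality for the density $2s$. This proves (9).

**Step 3: induction on the depth.** Fix $\ell$, and put

$$c=\mathbb EC_\ell^2,\qquad\delta=\delta(c),\qquad\bar x=\frac{x}{(1-2x)(1-x^2)},\qquad\varepsilon=\frac{2\bar x^2}{\bar x^2+\delta^2}\le\frac{\bar x}{\delta}.$$

We show that $C_j$ and $\xi_j$ have rate $\varepsilon$ for $j\le\ell$. For $j=0$ they are constant. Assume the claim for some $j<\ell$, and let $C=C_{j+1}$. Then $C$ has rate $\varepsilon$. Since $\mathbb EC^2\ge c$ and $\delta(\cdot)$ is increasing, (9) applied to $f_B$, followed by Lemma 10, gives

$$\begin{aligned}x\,\partial_x\mathbb Ef(C\star B)&\le\varepsilon\big(\mathbb E\mathcal Af_B(C)-\delta^2\kappa(f_{C\star B})\big)+2\,\mathbb E\mathcal Af_C(B)\\&\le\varepsilon\,\mathbb E\mathcal Af(C\star B)+(2-\varepsilon)\,\mathbb E\mathcal Af_C(B)-\varepsilon\delta^2\kappa(f_{C\star B}).\end{aligned}$$

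Because $(1-B^2)^2\ge(1-\alpha_1^2)(1-\alpha_2^2)$,

$$\mathbb E\frac{B^2}{(1-B^2)^2}\le\big(\mathbb E\sinh^2(x+\sqrt x\,z)\big)^2=\Big(\frac{e^{4x}-1}4\Big)^2\le\frac{x^2}{(1-2x)^2}.$$

So (6) gives $\mathbb E\mathcal Af_C(B)\le\bar x^2(1-x^2)^2\kappa(f_C)$. This is at most $\bar x^2\kappa(f_{C\star B})$, by Lemma 10 and $\mathbb EB^2\le x^2$. Since $(2-\varepsilon)\bar x^2=\varepsilon\delta^2$, the message $C\star B$ has rate $\varepsilon$, and so does $\xi_{j+1}$.

**Step 4: the root.** The message $\zeta=\alpha_2C_\ell$ has rate $1+\varepsilon$. Take $f=z^2$ and $M^+=\mathbb Ef(\alpha_1\star\zeta)$. Lemma 10 gives

$$x\,\partial_xM^+\le M^++\varepsilon\,\mathbb E\mathcal Af_{\alpha_1}(\zeta).$$

Since $(1-t^2)^2\mathcal A\phi_t(z)\le z^2$, (2) gives $\mathbb E\mathcal Af_{\alpha_1}(\zeta)\le\omega c$. By (4), $M^+\ge\omega(1-x)(1+c)$. Therefore

$$x\,\partial_x\log M^+\le1+\frac{\bar x}{1-x}\cdot\frac{\sqrt{7(1+8c/3)}}{1+c}\le1+\frac{11}4\cdot\frac x{1-3x}.$$

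Here we used $(1+8c/3)/(1+c)^2\le16/15$ and $(1-x)(1-2x)(1-x^2)\ge1-3x$. Thus $(1-3x)^{11/12}M^+/x$ is nonincreasing. Letting $\ell\to\infty$ completes the proof. ■

### B.2. Proof of Lemma 10

By linearity we may take $f=\phi_t$. Let $z,\zeta\in[0,1)$ be constants, and put

$$\sigma=1-t^2,\qquad p=\frac{z^2}{1-z^2},\qquad s=\frac{\zeta^2}{1-\zeta^2},$$

$$L=1+\sigma(p+s),\qquad\Pi=L^2+4\sigma t^2ps,\qquad\Pi_0=(1+\sigma p)(1+\sigma s).$$

Then $f(z)=p/(1+\sigma p)$. Let $Z_\pm$ be the two values of $Z=z\star\zeta$, and $S_\pm=Z_\pm^2/(1-Z_\pm^2)$. Direct calculation gives

$$S_++S_-=2(p+s+2ps),\qquad S_+S_-=(p-s)^2,\qquad z\zeta(S_+-S_-)=4ps .$$

Hence $(1+\sigma S_+)(1+\sigma S_-)=\Pi$, and

$$g:=\mathbb Ef(Z)=\frac{(p+s)L+4t^2ps}{\Pi}=f(z)+f(\zeta)+\frac{ps}L\Big(\frac{4t^2}\Pi-\frac{\sigma(L+1)}{\Pi_0}\Big).\tag{10}$$

Next differentiate $g=\frac12\sum_\pm(1\pm z\zeta)f\big(\frac{z\pm\zeta}{1\pm z\zeta}\big)$. With $f^*(z)=zf'(z)-f(z)=f(z)+2t^2f(z)^2$, we get

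$$\mathbb E[Zf'(Z)]-(z\partial_z+\zeta\partial_\zeta)g=z\zeta\big(f^*(Z_+)-f^*(Z_-)\big)\ge z\zeta\big(f(Z_+)-f(Z_-)\big)=\frac{4ps}\Pi .$$

The defect $\Delta=\mathbb E\mathcal Af(Z)-\mathcal Af_\zeta(z)-\mathcal Af_z(\zeta)$ equals $\frac27(f(z)+f(\zeta)-g)$ plus $\frac5{14}$ times the left side above. Since $t^2/L\le1$,

$$\Delta\ge\frac27\,ps\Big(\frac1\Pi+\frac\sigma{\Pi_0}\Big).$$

From $L\le\Pi_0$ and $4\sigma p\le(1+\sigma p)^2$,

$$\Pi\le(1+\sigma p)^2\big((1+\sigma s)^2+t^2s\big)\le(1+\sigma p)^2(1+\sigma s)(1+s).$$

Moreover, $1+\sigma(1+s)(1+\sigma p)\ge(1+\sigma s)(1+\sigma^2p)$. Together these give

$$\Delta\ge\frac27\,\zeta^2j(z),\qquad j(z):=\frac{p(1+\sigma^2p)}{(1+\sigma p)^2}\ge z^2,$$

where the last inequality is Cauchy–Schwarz. With $j(1)=1$, the bound extends by continuity to $[0,1]^2\setminus\{(1,1)\}$. At $(1,1)$ it holds because $\Delta=\mathcal Af(1)\ge1$.

Finally, (10) gives

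$$\kappa(f_z)=\partial_sg|_{s=0}=\frac1{(1+\sigma p)^2}+\frac{4t^2p}{(1+\sigma p)^3}\in\big[(1-z^2)^2,\ 1+4j(z)\big].$$

The lower bound and Jensen's inequality prove the first claim. The upper bound and $\mathbb Ej(\xi)\ge\mathbb E\xi^2$ give $\mathbb Ej(\xi)\ge\kappa(f_\xi)\,\mathbb E\xi^2/(1+4\mathbb E\xi^2)$. Averaging the bound on $\Delta$ proves the second claim. ■

## Appendix C. Learning Dynamics

In this section, we prove Theorem 5. Take $\ell$ large and $\epsilon$ small enough that $\gamma\theta_0^4(1+q_\ell)>4$. We use throughout that the empirical law of the labeled balls converges to the tree law. The shape of the tree is independent of the labels, so the output of Definition 3 is an exact posterior in that limit.

### C.1. Phase I

Fix $k$, and let $T=\mathrm{diag}(\tau_{ik})_i$ and $G=X_0^\top TX_0/N$. Gradient descent is the power iteration $w_k\leftarrow(I+2\eta G)w_k$. Let $(\tau,p_1,p_{-1})$ have the limiting empirical law. Then $p_1$ and $p_{-1}$ have the same law, $\mathbb Ep_k^2=(1+q_\ell)/4$, and $\tau$ has an atom at its maximum $\bar\tau<1$. For $s>\bar\tau$, put

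$$z(s)=s\Big(\frac1\gamma+\mathbb E\frac\tau{s-\tau}\Big),\qquad z'(s)=\frac1\gamma-\mathbb E\frac{\tau^2}{(s-\tau)^2}.$$

Let $Z_\perp$ be the restriction of $X_0$ to the orthogonal complement of $V$. It is Gaussian and independent of $X_0V$. Put $G_\perp=T^{1/2}Z_\perp Z_\perp^\top T^{1/2}/N$. We use two facts valid when $z'(s)>0$ ([2], [15]):

- $\|G_\perp\|_{\rm op}$ stays below $z(s)$ by a positive constant, with probability tending to one.
- $z(s)(z(s)-G_\perp)^{-1}-(I-T/s)^{-1}$ tends to zero in bilinear forms with bounded vectors independent of $Z_\perp$.

With $\Xi=T^{1/2}X_0V/\sqrt N$, the Schur complement formula gives

$$V^\top(z-G)^{-1}V=\Sigma_N(z)^{-1},\qquad\Sigma_N(z)=zI-z\,\Xi^\top(z-G_\perp)^{-1}\Xi .$$

Above $\|G_\perp\|_{\rm op}$, the matrix $\Sigma_N$ is increasing in $z$, and the eigenvalues of $G$ are the zeros of its determinant. By the two facts, $\Sigma_N(z(s))$ tends to the diagonal matrix $\Sigma$ with entries

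$$\Sigma_{jj}=z(s)-s\,\mathbb E\frac{\tau(1+\theta_0^2p_j)}{s-\tau}=s\Big(\frac1\gamma-\theta_0^2\,\mathbb E\frac{\tau p_j}{s-\tau}\Big).$$

At $s=1$ we have $\tau/(1-\tau)=\theta_0^2p_k$, so the bracket for $j=k$ is negative. It increases to $1/\gamma$, and so has a unique zero $s_*>1$. Since $\tau/(s_*-\tau)<\theta_0^2p_k$ whenever $p_k>0$, we get $z'(s_*)>0$. The bracket for $j=-k$ is strictly larger, because $\tau$ increases with $p_k$, whose law is nonconstant and symmetric about $1/2$.

Thus $G$ has a simple top eigenvalue $z_N\to z(s_*)$, separated from the rest by a constant. Its unit eigenvector $w$ satisfies $\Sigma_N(z_N)V^\top w=0$ and $w^\top V\Sigma_N'(z_N)V^\top w=1$. By Vitali's theorem the derivatives converge too. Hence $\langle w,\mu_{-k}\rangle\to0$ and

$$\langle w,\mu_k\rangle^2\to c_0:=\big(\partial_z\Sigma_{kk}|_{z=z(s_*)}\big)^{-1}>0 .$$

Since $G\succeq0$, the power iteration from a Gaussian start reaches the direction $\pm w+o_P(1)$ in $O(\log d)$ steps. This proves (i).

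### C.2. Refreshing

Normalize $w_k$ and put $\xi=X_{k,1}w_k$. The law of large numbers gives $\|\xi\|^2/N\to1+\epsilon\theta^2c_0/2$ and $U^\top\xi/N=\pm\frac12\theta\sqrt{\epsilon c_0}\,e_k+o_P(1)$. The noise in $X_{k,2}^\top\xi/\|\xi\|$ is a fresh Gaussian vector. Therefore

$$W^0=\sqrt{v_0}\,VS+\sqrt{(1-v_0)/d}\;\tilde Z+o_P(1),\qquad\frac{v_0}{1-v_0}=\frac{\gamma\epsilon^2\theta^4c_0}{4+2\epsilon\theta^2c_0}.$$

Here $S$ is a diagonal sign matrix, and $\tilde Z$ is Gaussian and independent of $(U,V,\mathcal O,X_0)$. Set $r_0=\theta_0^2v_0$.

For fixed $S$, replacing $(U,V)$ by $(US,VS)$ changes neither the data nor the law. So a limit proved for $S=I$ holds for all four values of $S$ simultaneously, and hence for the random one.

### C.3. Phase II

We use state evolution for non-separable, matrix-valued AMP ([6]; [11, Theorem 1 and Section 3.3]). Let $Z$ be Gaussian, let $W^0$ be independent of $Z$, put $\hat U^{-1}=0$, and consider

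$$B^t=ZW^t-\hat U^{t-1}\mathsf b_t^\top,\qquad\hat U^t=f_t(B^t),$$

$$E^t=N^{-1/2}Z^\top\hat U^t-\sqrt N\,W^t\mathsf c_t^\top,\qquad W^{t+1}=N^{-1/2}g_t(E^t).$$

Here $N\mathsf c_t$ and $N\mathsf b_{t+1}$ are the sums of the diagonal $2\times2$ Jacobian blocks of $f_t$ and $g_t$. Suppose these maps are uniformly Lipschitz. Suppose also that the normalized inner products among their values at Gaussian inputs, and with the initial condition, converge. Then, for uniformly pseudo-Lipschitz test functions, $B^t$ and $E^t$ behave as matrices with independent centered normal rows, of covariances $\lim W^{t\top}W^t$ and $\lim\hat U^{t\top}\hat U^t/N$.

Condition on $(U,V,\mathcal O,\tilde Z)$, let $Z$ be the noise of $X_0$, and take

$$f_t(B)=\mathrm{Agg}_{r_t}(\sqrt{r_t}\,U+B),\qquad g_t(E)=\nu_t\big(\tfrac12\theta_0m_t\sqrt N\,V+E\big).$$

The Jacobian blocks of $f_t$ are $\sqrt{r_t}$ times posterior covariances. At most $\ell^{\ell+1}$ of them are nonzero in each row and column, so $f_t$ is uniformly Lipschitz. The required limits exist by convergence of the empirical law of balls, which may be taken almost sure along subsequences.

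Suppose $W^{t\top}W^t\to I$ and $\theta_0V^\top W^t\to\sqrt{r_t}\,I$, as holds for $t=0$. The input of the aggregator is then distributed as in the tree model of strength $r_t$. By the sign and label symmetries,

$$U^\top\hat U^t/N\to\tfrac{m_t}2I,\qquad\hat U^{t\top}\hat U^t/N\to\tfrac{m_t}2I,\qquad\mathsf c_t\to J_tI,\qquad\mathsf b_{t+1}\to\tfrac{\nu_t}\gamma I .$$

It follows that $W^{t+1\top}W^{t+1}\to I$ and $\theta_0V^\top W^{t+1}\to\frac12\nu_t\theta_0^2m_tI=\sqrt{r_{t+1}}\,I$.

Phase II differs from this iteration only by the $o_P(1)$ error in $W^0$, and by exchanging these $2\times2$ matrices with their limits. Since $\|Z\|_{\rm op}=O_P(\sqrt N)$ and the maps are Lipschitz, induction shows that $H^t$, $\hat U^t$ and $\sqrt NW^t$ change by $o_P(\sqrt N)$. This proves (ii). Ties have probability zero in the tree model when $r_t>0$, so the accuracy at time $t$ tends to $\mathrm{Acc}_\ell(r_t)$.

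By (5), $\Phi(r)>r$ on $(0,r_{\rm alg})$. Fix $\bar r<r_{\rm alg}$. By (4) for $M_\ell$, the map in (1) exceeds $r$ on an interval $(0,\underline r]$ that is the same for all large $\ell$ and small $\epsilon$. By uniform convergence it also exceeds $r$ on $[\underline r,\bar r]$. The map is continuous and nondecreasing, so $r_t>\bar r$ after a bounded number of steps. Since $\mathrm{Acc}_\ell$ is nondecreasing and $\mathrm{Acc}$ is continuous, (iii) follows. ■

## Appendix D. Information Limit of Feature Learning

Let $X=\sqrt\beta\,UV^\top+Z$, and add the observation $Y_h=\sqrt h\,U+\tilde Z$ with $\tilde Z$ Gaussian. Let $NF_N(\beta,h)$ be the expected log-likelihood ratio of $(X,Y_h)$ against pure noise, conditionally on $\mathcal O$.

Primes denote independent posterior samples and hats denote posterior means. Put $Q=U^\top U'/N$ and $P=V^\top V'$. Gaussian integration by parts gives the I-MMSE identities

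$$\partial_\beta F_N=\tfrac12\mathbb E\langle Q,P\rangle,\qquad\partial_hF_N=\tfrac12\mathbb E\operatorname{tr}Q.\tag{11}$$

Both derivatives are bounded. They are mean squares of posterior means, so they are nondecreasing in $\beta$ and $h$. By Lemma 9, $F_N(0,h)\to\psi(h):=\frac12\int_0^hM$.

**Proposition 11** *Let $\Lambda_\beta(r)=-\gamma^{-1}\big(r/\beta+\log(1-r/\beta)\big)$. For $\beta>0$ and $h\ge0$,*

$$F_N(\beta,h)\to F(\beta,h):=\max_{0\le r<\beta}\{\psi(h+r)-\Lambda_\beta(r)\}.$$

*The same holds, with the corresponding $\psi$, if $\mathcal O$ includes the noisy label copies of Lemma 9.*

### D.1. Proof of Theorem 6

**Part (i).** We have $F_N(0,0)=0$ and $F_N(\theta^2,0)\to\max\Psi>0$. By convexity and (11), $\liminf\mathbb E\|P\|^2>0$ at $(\theta^2,0)$. The columns of $V'$, in one of their two orders, have alignment at least $\mathbb E\|P\|^2/4$.

**Uniqueness.** The value $\max\Psi$ is convex in $1/\gamma$, and distinct maximizers give distinct subgradients. This can happen for only countably many $\gamma$.

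**Alignment.** Take a point of differentiability of $F$ with $\beta>\theta^2$ and $h>0$, and a maximizer $r$. Put $m=M(h+r)>0$. Then $r>0$, $\partial_hF=\Lambda_\beta'(r)=m/2$ and $\partial_\beta F=rm/(2\beta)$. Lemma 13 below gives $Q\to\frac m2I$. By convexity and (11),

$$\mathbb E\|\hat V\|^2=\mathbb E\operatorname{tr}P\to2r/\beta .$$

Observing at $\beta$ is equivalent to observing the original $X$ and an independent copy $\check X$ of strength $\sqrt{\beta-\theta^2}$. For any unit vector $\hat w$ computed from $(\mathcal O,X)$,

$$Y_h^\top\check X\hat w/N-\tfrac12\sqrt{h(\beta-\theta^2)}\;V^\top\hat w\to0\quad\text{in }L^2 .$$

So $V^\top\hat w$ can be estimated consistently, and $(V-\hat V)^\top\hat w\to0$ in $L^2$. The alignment is therefore at most $\frac12\mathbb E\|\hat V\|^2+o(1)\to r/\beta$. As $(\beta,h)\to(\theta^2,0)$, the maximizers tend to $r_*$.

**Accuracy.** Fix $t\in(0,1)$. With probability $\pi$, let each node also show a copy $\tilde y_i$ of its label with correlation $t$. Keep $r_*$ fixed, and put

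$$\Delta_N(\rho,\pi)=F_N(\theta^2,0)-F_N(0,r_*).$$

Up to a constant, $N\Delta_N=I(X;\mathcal O)-I(Y_{r_*};\mathcal O)$. Let $\mathrm H$ denote entropy, and let $\mathcal O^-$ omit the variable being predicted. Differentiating one node at a time gives

$$\begin{aligned}\partial_\rho\Delta_N&=\mathrm H(y_1|\mathcal O^-,Y_{r_*})-\mathrm H(y_1|\mathcal O^-,X),\\ \partial_\pi\Delta_N&=\mathrm H(\tilde y_1|\mathcal O^-,Y_{r_*})-\mathrm H(\tilde y_1|\mathcal O^-,X).\end{aligned}\tag{12}$$

By Lemma 9, the first terms converge to continuous tree quantities. The same calculation for $F_N(0,r)$ shows that $\partial_\rho\psi$ and $\partial_\pi\psi$ are jointly continuous. Since the maximizer is unique, the envelope theorem applies. At $(\rho,0)$, $\lim\Delta_N$ has zero derivative in $\rho$ and zero right derivative in $\pi$.

At $\pi=0$, the function $e_N(\rho)=\mathrm H(y_1|\mathcal O^-,X)$ is nonincreasing. Average the first line of (12) over $[\rho-\pi,\rho]$ and over $[\rho+\pi,\rho+2\pi]$. This gives

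$$\lim_{\pi\downarrow0}\limsup_N\big(e_N(\rho)-e_N(\rho+\pi)\big)=0 .$$

Noisy copies are less informative than the labels of the same nodes. So adding them at rate $\pi$ lowers $\mathrm H(\tilde y_1|\mathcal O^-,X)$ by at most $e_N(\rho)-e_N(\rho+\pi)$. Now average the second line of (12) over $[0,\pi]$ and let $\pi\downarrow0$. It follows that $\mathrm H(\tilde y_1|\mathcal O,X)$, at $\pi=0$, converges to its value in the tree model of strength $r_*$.

This holds for every $t\in(0,1)$. With $\bar y=\mathbb E[y_1|\mathcal O,X]$,

$$\mathrm H(\tilde y_1|\mathcal O,X)=\log2-\sum_{n\ge1}\frac{t^{2n}\,\mathbb E\bar y^{2n}}{2n(2n-1)} .$$

Hence all even moments of $\bar y$ converge to those of $\hat y_o$. So $|\bar y|$ converges in law, and $\mathrm{Acc}^*_N=\frac12(1+\mathbb E|\bar y|)\to\mathrm{Acc}(r_*)$. ■

### D.2. Proof of Proposition 11

We need a more general side observation $Y=TS+\tilde Z$. Here $T=U$ or $T=y$ has $n\in\{2,1\}$ columns, and $S$ is $n\times n$. Let $N\mathcal F_N(S)$ be the log-likelihood ratio of $(X,Y)$ given $\mathcal O$, before taking expectations. In the *Gaussian version* of the model, $T=U$ and $V$ has independent $\mathcal N(0,1/d)$ entries.

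**Lemma 12** *For each $\varepsilon>0$, the probability that $|\mathcal F_N-\mathbb E\mathcal F_N|>\varepsilon$ is exponentially small in $N$. In the Gaussian version this probability tends to zero, and $\mathbb E\mathcal F_N$ changes by $o(1)$.*

**Lemma 13** *Fix $\beta\ge0$. Suppose that, along a subsequence, $h\mapsto\mathbb E\mathcal F_N(\sqrt hI)$ converges to a function with derivative $m/2$ at some $h>0$. Then $T^\top T'/N\to\frac mnI$ at this $h$, in both versions. For orthonormal $V$, each fixed deviation has exponentially small probability.*

By Lemma 12 we may work in the Gaussian version, where (11) also holds. Pass to a subsequence along which $F_N$ converges locally uniformly. The limit is convex in $h$, so Lemma 13 gives $Q\to\frac m2I$ at almost every $(\beta,h)$.

Stein's lemma in the entries of $V$ gives $d\,\mathbb E[V_{jk}\hat V_{jl}]=\sqrt\beta\sum_i\mathbb E[U_{ik}\,\partial\hat V_{jl}/\partial X_{ij}]$. The derivative is $\sqrt\beta$ times the posterior covariance of $V_{jl}$ and $(UV^\top)_{ij}$. Summing over $j$,

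$$\mathbb EP=\frac\beta d\,\mathbb E\big[U^\top U'V'^\top V'-U^\top U''V''^\top V'\big]=\frac{\gamma\beta m}2(I-\mathbb EP)+o(1).$$

Put $m_N=2\partial_hF_N$. By (11) and bounded convergence,

$$\mathcal E_N:=\partial_\beta F_N-\mathcal H(\beta,m_N)\to0\ \text{ in }L^1_{\rm loc},\qquad\mathcal H(\beta,m):=\frac{\gamma\beta m^2}{2(2+\gamma\beta m)} .$$

The function $\mathcal H$ is convex in $m\ge0$, with $0\le2\partial_m\mathcal H<1$. Fix $(\beta_0,h_0)$ and put

$$K(m)=\int_0^{\beta_0}\mathcal H(\beta,m)\,d\beta=\frac{\beta_0m}2-\frac1\gamma\log\Big(1+\frac{\gamma\beta_0m}2\Big).$$

Then $\inf_{m\ge0}\{K(m)-mr/2\}=-\Lambda_{\beta_0}(r)$ for $0\le r<\beta_0$.

Consider a path with $h(\beta_0)=h_0$ and $h'(\beta)=-2\partial_m\mathcal H(\beta,\tilde m)$, where $\tilde m\ge0$ is to be chosen. Then $r=h(0)-h_0\in[0,\beta_0)$, and

$$F_N(\beta_0,h_0)=F_N(0,h_0+r)+\int_0^{\beta_0}\big[\mathcal H(\beta,m_N)-m_N\,\partial_m\mathcal H(\beta,\tilde m)+\mathcal E_N\big]d\beta .$$

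For the lower bound, take $\tilde m$ constant. By convexity, the integral without $\mathcal E_N$ is at least $K(\tilde m)-\tilde mr/2\ge-\Lambda_{\beta_0}(r)$. Every $r\in[0,\beta_0)$ arises in this way.

For the upper bound, take $\tilde m=m_N(\beta,h(\beta))$. By convexity, the same integral is at most $K(m)-mr/2$ for every constant $m\ge0$. So it is at most $-\Lambda_{\beta_0}(r)$.

In both cases $\partial h(\beta)/\partial h_0\ge1$, because $m_N$ is nondecreasing in $h$. The contribution of $\mathcal E_N$ therefore vanishes after averaging $h_0$ over a short interval. Shrinking the interval and using Lipschitz continuity completes the proof. ■

### D.3. Proofs of Lemmas 12 and 13

**Proof** [of Lemma 12] The function $N\mathcal F_N$ is $O(\sqrt N)$-Lipschitz in $(Z,\tilde Z)$. So it concentrates exponentially around its mean $\Gamma$ given $(U,V,\mathcal O)$. By rotation invariance, $\Gamma$ does not depend on $V$.

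Deleting row $i$ of $(X,Y)$ changes $\Gamma$ by $O(1)$. This follows from Jensen's inequality in both directions, since signal rows are bounded and the noise in row $i$ is independent of the rest. Deleting node $i$ from $\mathcal O$ changes the conditional law of the other labels by a factor $e^{O(1+\deg i)}$. Thus $\Gamma$ is within $O(1+\deg i)$ of a quantity that does not involve node $i$.

Expose the nodes one at a time, each with its edges to earlier nodes. The martingale increments of $\Gamma$ have uniformly bounded conditional exponential moments. Bernstein's inequality gives the first claim.

In the Gaussian version, the polar decomposition writes the matrix as $V\Omega$. Here $V$ is a uniform orthonormal pair, and $\Omega=I+O_P(d^{-1/2})$ is independent of $V$. The means of $X$ in the two versions differ by $O_P(1)$ in norm, so the two laws are mutually contiguous. Hence the two log-likelihood ratios differ by $O_P(1)$, and concentration in probability transfers. Expectations transfer by uniform integrability, since $-O(N)\le N\mathcal F_N\le\|X\|_{\rm op}^2+\|Y\|^2/2$. ■

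**Proof** [of Lemma 13] The mean $\mathbb E\mathcal F_N(S)$ depends only on $SS^\top$, with gradient $\mathbb E[\hat T^\top\hat T]/(2N)$. This gradient is monotone in the semidefinite order, because a larger $SS^\top$ is more informative. By symmetry, it is a multiple of $I$ whenever $SS^\top$ is.

Put $S=\sqrt hI$ and fix a matrix $B$. Squeezing the gradient between its values at $(h\pm O(\varepsilon))I$ gives, as $N\to\infty$ and then $\varepsilon\to0$,

$$\mathbb E\mathcal F_N(S+\varepsilon B)-\mathbb E\mathcal F_N(S)=\varepsilon\sqrt h\,\frac mn\operatorname{tr}B+o(\varepsilon).$$

Let $\mathbb E'$ average over the posterior sample only. With the same noise at both parameters,

$$\mathcal F_N(S+\varepsilon B)-\mathcal F_N(S)=\frac1N\log\mathbb E'e^{\varepsilon\mathcal L}+O(\varepsilon^2),\qquad\mathcal L=\langle Y-T'S,T'B\rangle+\sqrt h\,\langle B,T^\top T'\rangle .$$

Apply Lemma 12 and Markov's inequality with small $\varepsilon$ of each sign. This gives $\mathcal L/N\to\sqrt h\,\frac mn\operatorname{tr}B$, with exponentially small deviations for orthonormal $V$.

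Since $(T',Y)$ has the law of $(T,Y)$, the first term of $\mathcal L$ has the law of $\langle\tilde Z,TB\rangle$. It is therefore sub-Gaussian with variance $O(N)$. As $B$ is arbitrary, the lemma follows. ■

## Appendix E. The Hard Phase

### E.1. Proof of Theorem 7 (i)

Choose $\bar q>q$ with $\gamma\theta^4(1+\bar q)<4$. Add $\sqrt h\,y+\tilde z$ to $\mathcal O$, which only enlarges the class of polynomials. Let $(U',V')$ be an independent sample given this enlarged $\mathcal O$, and put $\Gamma=\theta^2\langle UV^\top,U'V'^\top\rangle$.

Apply the low-degree formula for additive Gaussian models [17, Theorem 2.6] conditionally on $\mathcal O$. For $f$ of degree at most $K$, it gives

$$(\mathbb Ef)^2\le\mathbb E_{\mathbb Q}f^2\cdot\mathbb E\sum_{j\le K}\frac{\Gamma^j}{j!}.$$

Let $n_{kl}=\#\{i:y_i=k,\ y_i'=l\}$. By Lemmas 9 and 13 with $\beta=0$ and $T=y$, the overlap $\langle y,y'\rangle/N$ concentrates exponentially at a value that tends to $q$ as $h\downarrow0$. Both label vectors are balanced up to exponentially unlikely deviations. So, for small $h$, all $n_{kl}\le N(1+\bar q)/4$ outside an event of probability $O(e^{-c_1N})$, for some $c_1>0$.

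In the polar decomposition of Appendix D.3, $\mathbb E\Omega$ is a multiple of $I$ and tends to $I$. Jensen's inequality then gives $\mathbb Ee^{\langle B,V\rangle}\le e^{\|B\|^2/(2\bar d)}$ for every $B$, with $\bar d/d\to1$. Given $(y,y')$, the entries of $U^\top U'$ are independent sums of $n_{kl}$ uniform signs. Hence, whenever all factors are positive,

$$\mathbb E[e^{s\Gamma}|y,y']\le\mathbb E\Big[\exp\frac{s^2\theta^4\|U^\top U'\|^2}{2\bar d}\,\Big|\,y,y'\Big]\le\prod_{k,l}\Big(1-\frac{s^2\theta^4n_{kl}}{\bar d}\Big)^{-1/2}.$$

Given $(y,y')$, the variable $\Gamma$ is symmetric. So the conditional mean of the truncated series is at most $s^{-K}\mathbb E[e^{s\Gamma}|y,y']$ for $s\in(0,1]$. Take $s=1$ on the good event and a small constant $s$ on its complement. The total is $O(1+s^{-K}e^{-c_1N})$, which is bounded for $K\le cN$ with $c$ small. ■

### E.2. Proof of Theorem 7 (ii)

We use the notation of Appendix A.3. First consider the tree with $a=2$ and $b=0$. It is a critical Poisson tree in which all labels agree. Its number $S$ of non-root nodes satisfies

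$$\mathbb P(S=n-1)=e^{-n}n^{n-1}/n!\sim(2\pi)^{-1/2}n^{-3/2}.$$

Each of these nodes gives a message about $y_o$ with second moment $\omega^2$. Given $S$, the sum of their posterior means has squared correlation at least $S\omega^2/(1+S\omega^2)$ with $y_o$. As $r=2x\downarrow0$,

$$\underline c(r):=\mathbb E\frac{S\omega^2}{1+S\omega^2}\sim\frac\omega{\sqrt{2\pi}}\int_0^\infty\frac{ds}{\sqrt s\,(1+s)}\sim\sqrt{\frac\pi2}\;x .$$

The lower bound in (4), with $\underline c$ in place of $c$, is then at least

$$x+\big(\sqrt{\pi/2}-1-o(1)\big)x^2 .$$

Since $\pi>2$, this exceeds $x=r/2$ on some interval $(0,\bar r]$.

Now keep $a=2$ and let $b\downarrow0$. Each finite-depth labeled tree converges in total variation to the one above. Hence $\liminf_{b\downarrow0}\inf_\rho c(r)\ge\underline c(r)$. By (4) and Fatou's lemma, there are $b\in(0,1)$ and $\delta>0$ such that

$$\frac12\int_0^{\bar r}M\ \ge\ (1+2\delta)\frac{\bar r^2}8\qquad\text{for all }\rho .$$

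For $\gamma=4/((1+\delta)\theta^4)$ and large $\theta$, it follows that

$$\Psi(\bar r)\ge\frac{\bar r^2}8\Big(1+2\delta-\frac{1+\delta}{1-\bar r/\theta^2}\Big)>0 .$$

By Theorem 6 (i), $\liminf\mathrm{Al}^*_N>0$.

Finally, $D\lambda^2=(2-b)^2/(2(2+b))<1$. By (2) and (3) at $r=0$, we have $q\le\rho+D\lambda^2q$. Thus $q<\delta$ for small $\rho$, which means $\gamma<\gamma_c$. ■
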